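# A short proof of upper Hölder continuity for parametric vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Xue (J. Inequal. Appl. 2016:314, 2016) proved that the solution mapping of a vector optimization problem is upper Hölder continuous if the objective function and the feasible set are Hölder and the unperturbed problem has the strong global domination property. We derive their estimate, with the same constants, from one chain of three inequalities between excesses of sets. The chain treats solutions and weak solutions together, and under local versions of the hypotheses it gives their Hölder calmness theorem. An estimate for the optimal value mappings follows, with a correction to the published constants.

**MSC:** 49K40; 90C29; 90C31

**Keywords:** vector optimization problem; solution mapping; strong domination property; excess; Hölder continuity; Hölder calmness

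## 1 Introduction

A basic question of stability analysis is how far the solutions of an optimization problem can move when its data are perturbed. For scalar problems, growth conditions on the objective function lead to Hölder estimates; see Bonnans and Shapiro [2] and Klatte and Kummer [3]. Bednarczuk obtained estimates of this kind for minimal points of perturbed sets [4] and for vector problems satisfying a growth condition [5]. Li and Li [6] worked under strong convexity instead.

Hu and Xue [1] replaced strong convexity by a strong domination property. Their main result, [1, Theorem 3.1], is an explicit upper Hölder estimate for the solution mapping when the objective function and the feasible set are both Hölder. Their proof selects three auxiliary points, sets aside two degenerate situations and introduces a remainder made of four differences. Its key inequality is then proved by contradiction, in two cases. We know of no other published proof of this theorem.

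In this paper, we compare two sets instead. Attach to a feasible point the set of differences between its objective value and all feasible objective values. The point is a weak solution exactly when this set lies in the complement $K$ of the interior of the ordering cone. Thus the difference set of a perturbed solution lies in $K$, and that of a nearby unperturbed feasible point must lie close to $K$. By strong domination, the latter point is then close to the solution set. The key step is only the fact that the distance to a set is at most the distance to any of its subsets. No contradiction, case distinction or remainder is needed for the main theorem.

The tools are not new. The distance to the complement of the cone is used in Bednarczuk's work [4] and in [1, Remark 2.1]. At a feasible point, the excess of the difference set over $K$ is the merit function that Liu, Ng and Yang [7] studied for linear objectives; see also [8, 9]. Uderzo [10] expressed ideal efficiency as an inclusion for a difference set and measured its violation by an excess. Our contribution is to use this viewpoint to shorten the proof in [1]. No result of these papers is needed below.

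Section 2 fixes the notation. Section 3 proves the main theorem and its local form. Section 4 deduces the estimate for optimal values and shows that the constants printed in [1, Theorems 4.1 and 4.2] need correction.

## 2 Preliminaries

Let $X$, $Y$, $\Lambda$, $M$ be normed spaces, with closed unit balls $\mathbb B_X$, $\mathbb B_Y$, $\mathbb B_\Lambda$, $\mathbb B_M$. We exclude the trivial space $Y=\{0\}$. Let $C\subset Y$ be a pointed closed convex cone with nonempty interior, and put
$$K:=Y\setminus \operatorname{int}C .$$
Since $C$ is pointed, $0\in K$. As usual, $d(a,B):=\inf_{b\in B}\|a-b\|$, and $e(A,B):=\sup_{a\in A}d(a,B)$ is the excess of $A$ over $B$, with $e(\emptyset,B):=0$.

Given $f:X\times\Lambda\to Y$ and a mapping $\Phi:M\rightrightarrows X$ with nonempty values, consider
$$(\mathrm{VOP}_{\lambda,\mu})\qquad C\text{-}\min f(x,\lambda)\quad\text{subject to } x\in\Phi(\mu).$$
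A point $x\in\Phi(\mu)$ is a solution if $f(x,\lambda)-f(\Phi(\mu),\lambda)$ meets $C$ only at $0$. It is a weak solution if
$$f(x,\lambda)-f(\Phi(\mu),\lambda)\subset K. \tag{2.1}$$
These points form the sets $S(\lambda,\mu)$ and $WS(\lambda,\mu)$, whose images under $f(\cdot,\lambda)$ are the optimal value sets $V(\lambda,\mu)$ and $WV(\lambda,\mu)$. Since $0\in K$, we have $S(\lambda,\mu)\subset WS(\lambda,\mu)$.

Fix $(\lambda_0,\mu_0)$. We drop the parameters when they take these values, writing $f(x)$, $\Phi$, $S$, $WS$, $V$, $WV$. Throughout, $T$ stands for either $S$ or $WS$.

**Definition 2.1** Let $\alpha,h,t>0$.

(i) $\Phi(\cdot)$ is *Hölder* of order $\alpha$ around $\mu_0$ with constants $h,t$ if $e(\Phi(\mu),\Phi(\mu'))\le h\|\mu-\mu'\|^\alpha$ for all $\mu,\mu'\in\mu_0+t\mathbb B_M$.

(ii) Let $x_0\in\Phi$ and let $N$ be a neighborhood of zero in $X$. Then $\Phi(\cdot)$ is *Hölder calm*, respectively *lower pseudo-Hölder*, of order $\alpha$ at $(\mu_0,x_0)$ with $N,h,t$ if, for all $\mu\in\mu_0+t\mathbb B_M$,
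$$e\big(\Phi(\mu)\cap(x_0+N),\Phi\big)\le h\|\mu-\mu_0\|^\alpha,\quad\text{respectively}\quad e\big(\Phi\cap(x_0+N),\Phi(\mu)\big)\le h\|\mu-\mu_0\|^\alpha .$$

(iii) A single-valued mapping $g$ is *Hölder* of order $\alpha$ on a set with constant $h$ if $\|g(a)-g(b)\|\le h\|a-b\|^\alpha$ for all $a,b$ in that set.

**Definition 2.2** ([1]) The *strong global domination property* (SGDP) of order $\beta$ holds on $T$ with constant $l_s>0$ if for every $u\in\Phi$ there is $s\in T$ with
$$f(u)-f(s)+l_s\|u-s\|^\beta\,\mathbb B_Y\subset C. \tag{2.2}$$
The *strong local domination property* (SLDP) holds on $T$ in a neighborhood $U$ of $x_0\in T$ if for every $u\in\Phi\cap U$ there is $s\in T\cap U$ satisfying (2.2).

## 3 Upper Hölder continuity of the solution mappings

For given $\lambda$ and $\mu$ we abbreviate
$$\rho:=h_\Phi\|\mu-\mu_0\|^\alpha,\qquad \eta:=n_f\|\lambda-\lambda_0\|^\delta .$$

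**Theorem 3.1** *Suppose that*

(i) *$\Phi(\cdot)$ is Hölder of order $\alpha>0$ around $\mu_0$ with constants $h_\Phi,t_\Phi>0$;*

(ii) *SGDP of order $\beta\ge1$ holds on $T$ with constant $l_s>0$;*

(iii) *$f(\cdot,\lambda_0)$ is Hölder of order $\gamma>0$ on $X$ with constant $m_f>0$, and for every $x\in X$, $f(x,\cdot)$ is Hölder of order $\delta>0$ on $\lambda_0+t_f\mathbb B_\Lambda$ with constant $n_f>0$.*

*Then, for all $\lambda\in\lambda_0+t_f\mathbb B_\Lambda$ and $\mu\in\mu_0+t_\Phi\mathbb B_M$,*
$$e\big(WS(\lambda,\mu),T\big)\le h_\Phi\|\mu-\mu_0\|^\alpha+\Big(\frac{2m_fh_\Phi^\gamma}{l_s}\Big)^{\frac1\beta}\|\mu-\mu_0\|^{\frac{\alpha\gamma}{\beta}}+\Big(\frac{2n_f}{l_s}\Big)^{\frac1\beta}\|\lambda-\lambda_0\|^{\frac\delta\beta}. \tag{3.1}$$

Since $S(\lambda,\mu)\subset WS(\lambda,\mu)$, the case $T=S$ contains [1, Theorem 3.1]. The case $T=WS$ contains [1, Theorem 3.2].

*Proof* Let $x\in WS(\lambda,\mu)$ and $u\in\Phi$, and put
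$$D_0:=f(u)-f(\Phi),\qquad D:=f(x,\lambda)-f(\Phi(\mu),\lambda).$$
Then
$$l_s\,d(u,T)^\beta\ \le\ e(D_0,K)\ \le\ e(D_0,D)\ \le\ m_f\|x-u\|^\gamma+m_f\rho^\gamma+2\eta. \tag{3.2}$$

The first inequality holds because, by (2.2), some point of $D_0$ is the center of a ball of radius $l_s\,d(u,T)^\beta$ contained in $C$, and the interior of this ball misses $K$.

The second holds because $D\subset K$, by (2.1).

For the third, (iii) gives $\|f(z)-f(v,\lambda)\|\le m_f\|z-v\|^\gamma+\eta$ for all $z,v\in X$. Hence the points $f(u)-f(z)$ and $f(x,\lambda)-f(v,\lambda)$ are at distance at most $m_f\|x-u\|^\gamma+m_f\|z-v\|^\gamma+2\eta$. Take the infimum over $v\in\Phi(\mu)$ and use $d(z,\Phi(\mu))\le\rho$, which holds for every $z\in\Phi$ by (i).

Now insert (3.2) into $d(x,T)\le\|x-u\|+d(u,T)$. The resulting bound is a continuous increasing function of $\|x-u\|$, and $\inf_{u\in\Phi}\|x-u\|\le\rho$ by (i). Therefore
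$$d(x,T)\le\rho+\Big(\frac{2m_f\rho^\gamma+2\eta}{l_s}\Big)^{\frac1\beta}.$$
This implies (3.1), since $(a+b)^{1/\beta}\le a^{1/\beta}+b^{1/\beta}$ for $a,b\ge0$. $\square$

**Remark 3.1** (i) The proof does not require distances to be attained. The point selections in [1, (3.3) and (3.5)] tacitly do, so an additional approximation step is needed there.

(ii) Hypothesis (ii) enters only through the first inequality of (3.2). It may therefore be replaced by $T\ne\emptyset$ and the error bound
$$l_s\,d(u,T)^\beta\le e\big(f(u)-f(\Phi),K\big)\quad\text{for all }u\in\Phi. \tag{3.3}$$
The next example shows that this is a strictly weaker assumption.

**Example 3.1** Let $X=\mathbb R$, $Y=\mathbb R^2$ with the maximum norm, $C=\mathbb R^2_+$, $\Phi=\{0\}\cup[1,2]$ and $f(x)=(\max\{x-1,0\},\min\{x,1\})$. Then $WS=\{0,1\}$. For $u=1+t$ with $0<t\le1$, the vector $f(u)-f(0)=(t,1)$ is at distance $t=d(u,WS)$ from $K$. So (3.3) holds for $T=WS$ with $l_s=\beta=1$.

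However, SGDP on $WS$ fails for every order and constant. Indeed, (2.2) is impossible for $s=1$, because $f(u)-f(1)=(t,0)\in K$. For $s=0$ it requires $l_s(1+t)^\beta\le t$, which is false for small $t$.

The local theorem follows from the same chain, applied to truncated feasible sets.

**Theorem 3.2** *Let $x_0\in T$, and let $N,Q$ be neighborhoods of zero in $X$ with $Q+Q\subset N$. Suppose that*

(i) *$\Phi(\cdot)$ is Hölder calm and lower pseudo-Hölder of order $\alpha>0$ at $(\mu_0,x_0)$ with $N,h_\Phi,t_\Phi$;*

(ii) *SLDP of order $\beta\ge1$ holds on $T$ in $x_0+Q$ with constant $l_s>0$;*

(iii) *condition* (iii) *of Theorem 3.1 holds with $x_0+N$ in place of $X$.*

*Choose $r>0$ with $2r\mathbb B_X\subset Q$. Then, for all $\lambda\in\lambda_0+t_f\mathbb B_\Lambda$ and $\mu\in\mu_0+t_\Phi\mathbb B_M$, the excess $e\big(WS(\lambda,\mu)\cap(x_0+r\mathbb B_X),T\big)$ is at most the right-hand side of* (3.1).

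*Proof* Let $x\in WS(\lambda,\mu)$ with $\|x-x_0\|\le r$. If $\rho\ge r$, then $d(x,T)\le r\le\rho$, which suffices. Suppose that $\rho<r$, and put
$$A:=\Phi\cap(x_0+Q),\qquad B:=\Phi(\mu)\cap(x_0+N).$$
Points of $\Phi$ within distance $r$ of $x$ belong to $A$. Points of $\Phi(\mu)$ within distance $r$ of a point of $A$ belong to $B$, because $Q+Q\subset N$. As $\rho<r$ and $Q\subset N$, (i) gives
$$d(x,A)\le\rho,\qquad e(A,B)\le\rho .$$

For $u\in A$, put $D_0:=f(u)-f(A)$ and $D:=f(x,\lambda)-f(B,\lambda)$. Then (3.2) holds again. Its first inequality holds because (ii) supplies a point $s\in T\cap(x_0+Q)\subset A$ satisfying (2.2). Its second holds because $D\subset K$. Its third holds because $x$, $A$ and $B$ lie in $x_0+N$ and $e(A,B)\le\rho$. Taking the infimum over $u\in A$ finishes the proof as before. $\square$

For $T=S$ this contains [1, Theorem 3.3], and for $T=WS$ it is the counterpart for weak solutions. The hypotheses printed in [1, Theorem 3.4] are the global ones, so that statement is already covered by Theorem 3.1.

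## 4 Upper Hölder continuity of the optimal value mappings

Optimal values need no separate argument. Note that $f(S)=V$, $f(WS)=WV$ and $V(\lambda,\mu)\subset WV(\lambda,\mu)$.

**Theorem 4.1** *Under the hypotheses of Theorem 3.1, let $R$ denote the right-hand side of* (3.1). *Then, for all $\lambda\in\lambda_0+t_f\mathbb B_\Lambda$ and $\mu\in\mu_0+t_\Phi\mathbb B_M$,*
$$e\big(WV(\lambda,\mu),f(T)\big)\le m_fR^\gamma+\eta .$$
*In particular, if $\gamma=1$, then*
$$e\big(WV(\lambda,\mu),f(T)\big)\le m_f\rho+\eta+m_f\left[\Big(\frac{2m_f\rho}{l_s}\Big)^{\frac1\beta}+\Big(\frac{2\eta}{l_s}\Big)^{\frac1\beta}\right]. \tag{4.1}$$

*Proof* For $x\in WS(\lambda,\mu)$ and $s\in T$, we have $\|f(x,\lambda)-f(s)\|\le m_f\|x-s\|^\gamma+\eta$. Take the infimum over $s$ and use $d(x,T)\le R$. $\square$

**Remark 4.1** The bound in [1, Theorems 4.1 and 4.2] is (4.1) with $m_f^{1/\beta}$ in place of the factor $m_f$ before the square bracket. It therefore follows from (4.1) if $\beta=1$ or $m_f\le1$. Otherwise it can fail, as the next example shows. The discrepancy arises in [1, (4.2)], where $l_s/m_f$ should read $l_s/m_f^\beta$. The Hölder exponents are not affected.

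**Example 4.1** Let $X=\Lambda=M=\mathbb R$, $Y=\mathbb R^2$ with the maximum norm, $C=\mathbb R^2_+$ and $\lambda_0=\mu_0=0$. Put $\Phi(\mu)\equiv[0,1]$ and
$$f(x,\lambda)=\big(8x,\ |\min\{x^2,1\}-\lambda|\big).$$
Every $f(\cdot,\lambda)$ is Lipschitz with $m_f=8$, every $f(x,\cdot)$ is Lipschitz with $n_f=1$, and $0$ is a solution for all parameter values. Since $f(x)=(8x,x^2)$ on $[0,1]$, we have $S=WS=\{0\}$, and SGDP holds with $\beta=2$ and $l_s=1$.

For $0<\lambda\le1$, the point $\sqrt\lambda$ is the only feasible zero of the second component, so it is a solution. Its value $(8\sqrt\lambda,0)$ is at distance $8\sqrt\lambda$ from $V=WV=\{(0,0)\}$. At $\mu=0$, the bound printed in [1] is only $\lambda+4\sqrt\lambda\le5\sqrt\lambda$.
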